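\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\opA}{\mathcal{A}}
\newcommand{\opB}{\mathcal{B}}
\newcommand{\opC}{\mathcal{C}}
\newcommand{\opP}{\mathcal{P}}
\newcommand{\opQ}{\mathcal{Q}}
\newcommand{\opR}{\mathcal{R}}
\newcommand{\opK}{\mathcal{K}}
\newcommand{\opH}{\mathcal{H}}
\newcommand{\opI}{\mathcal{I}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\lin}{\mathcal{L}}
\newcommand{\Proj}{{\rm Proj}}
\newcommand{\wref}{w_{\rm ref}}
\newcommand{\uref}{u_{\rm ref}}

\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\em Proof}: }{\hfill$\blacksquare$\par\medskip}

\title{\bf \Large Worst-Case Transient Rates of Robust Adaptive Controllers\\ without Coercive Lyapunov Operators}
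\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual transient bound for an adaptive observer with gain $\gamma$ is of order $\gamma^{-1/2}$, and it relies on a coercive Lyapunov operator. We remove coercivity for semilinear plants on a Hilbert space with bounded control and output operators, a measured state, and an observer initialized at that state. For every choice of Lyapunov operator, we determine the worst-case peak observation error over bounded regressors, up to constant factors. It is always $O(\gamma^{-1/3})$, and the standard design attains this order on some plants. A gain-dependent Lyapunov operator of norm at most one achieves $O(\gamma^{-1/2}\log\gamma)$, and no smaller power of the logarithm is achievable for all plants. A gain-dependent non-quadratic adaptive law achieves $O(\gamma^{-1/2})$. Under a Lipschitz small-gain condition and for large $\gamma$, all these designs have model-following error $O(\gamma^{-1/2})$.
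\end{abstract}

\section{Introduction}
An exponentially stable semigroup on a Hilbert space always has a quadratic Lyapunov function, but it need not have a coercive one. A coercive one exists exactly when the semigroup is similar to a contraction semigroup; see \cite{mir23}. Non-coercive functions can still certify stability \cite{mir19}, and convergence of adaptive schemes in Hilbert space has been proved under various structural hypotheses \cite{wen89,cur03}.

Transient performance is more delicate. In $\mathcal{L}_1$ adaptive control \cite{cao08} and its infinite dimensional versions \cite{nat14,par18}, the observation error $\tilde w$ satisfies $\langle\opP\tilde w,\tilde w\rangle=O(1/\gamma)$, where $\opP$ is the Lyapunov operator and $\gamma$ is the adaptation gain. Coercivity of $\opP$ turns this into $\|\tilde w\|=O(\gamma^{-1/2})$.

The work closest to ours is that of Paranjape, Natarajan and Ghosh \cite{png21}, who studied a dyadic adaptive architecture with non-coercive $\opP$. Under a Kalman--Yakubovich--Popov (KYP) condition, they bounded the output error $\tilde y$ by $O(\gamma^{-1/2})$ and obtained model-following \cite[Theorem~2, Proposition~1]{png21}. Without that condition, they showed that along bounded solutions $\tilde y$ is square integrable, so that $\tilde y(kt)\to0$ as $k\to\infty$ for almost every $t$ \cite[Theorem~3]{png21}. Neither result bounds $\|\tilde w\|$ by a quantity that vanishes as $\gamma\to\infty$. Our aim is to prove such bounds for every exponentially stable semigroup, and to find how far they can be improved.

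\subsection{Contribution}
We keep the architecture of \cite{png21}: the control and output operators are bounded, the state is measured, and the observer starts from the plant state. The unknown parameters may vary at a bounded rate. Since the adaptive law depends only on $\gamma\opP$, we normalize $\|\opP\|\le1$. Let $\mT$ be the semigroup of the stabilized linear part. Our main result, Theorem~\ref{thm:main}, shows that the worst-case peak of $\|\tilde w\|$, over trajectories whose regressor obeys a fixed bound, lies within constant factors of
\[
\sup\left\{\|\mT(h)x\| :~ h>0,~\|x\|\le h,~\langle\opP x,x\rangle\le1/\gamma\right\}.
\]
We use this formula to prove the following.
\begin{enumerate}
\item For fixed $\opP$, the worst-case output error is $O(\gamma^{-1/2})$ if and only if the output operator factors through $\opP^{1/2}$ (Theorem~\ref{thm:iff}). The KYP condition asks for a factorization through $\opP$.
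\item Every $\opP$ gives $\|\tilde w\|=O(\gamma^{-1/3})$. For the standard choice of $\opP$, the exponent $1/3$ cannot be improved in general, even for $\tilde y$. For constant parameters and bounded solutions, $\tilde w(t)\to0$ (Theorem~\ref{thm:third}).
\item A suitable $\opP$, depending on $\gamma$, gives $O(\gamma^{-1/2}\log\gamma)$. For each $a<1$ there is a plant on which every $\opP$ has worst-case error at least of order $\gamma^{-1/2}(\log\gamma)^a$ (Theorem~\ref{thm:log}).
\item An explicit non-quadratic law, depending on $\gamma$, gives $O(\gamma^{-1/2})$ (Theorem~\ref{thm:nonquad}). This is the rate of \cite[Theorem~2]{png21}, for the whole state and without the KYP condition.
\end{enumerate}
We also show that, under a Lipschitz small-gain condition and for large $\gamma$, the model-following error is $O(\gamma^{-1/2})$ for all these laws, including the unmodified law of \cite{png21} (Theorem~\ref{thm:follow}).

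The third item draws on functional calculus. Haase and Rozendaal \cite{haa13}, building on \cite{haa11}, proved that the $H^\infty$ calculus composed with $\mT(h)$ has norm $O(|\log h|)$ as $h\to0$. Schwenninger \cite{sch16} gave examples with growth $|\log h|^a$ for each $a<1$. We combine the factorization used in \cite{haa13} with a quotient construction of the kind used by Paulsen \cite{pau84}, and our example is a Schauder multiplier of the type used in \cite{sch16}. We claim no new result on functional calculus.

Sections~\ref{sec:prelim} and \ref{sec:pf} contain the preliminaries and the problem formulation, and Sec.~\ref{sec:design} describes the controller. The observation error is analyzed in Sec.~\ref{sec:obs}, and closed-loop performance in Sec.~\ref{sec:perf}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spaces, operators and norms}
The state space $\Z\ne\{0\}$ is a real Hilbert space with norm $\|\cdot\|$. We write $\lin(X,Y)$ for the bounded operators from $X$ to $Y$, and $|\cdot|$ for the Euclidean norm. For a vector or scalar signal $z$, we set
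\[
\|z\|_{\W,\tau}=\sup_{0\le t\le\tau}\|z(t)\|,\qquad \|z\|_{\W}=\sup_{t\ge0}\|z(t)\|.
\]
Convolution is denoted by $(\mT\star g)(t)=\int_0^t\mT(t-s)g(s)\,ds$. Evolution equations are understood in the mild sense.

\begin{defn}[Projection, see \cite{lav11}]
Given $\nu,\epsilon>0$, define for $\xi,\eta\in\R$
\[
\Proj(\xi,\eta)=\begin{cases}\left(1-\dfrac{\xi^2-\nu^2}{\epsilon\nu^2}\right)\eta,&|\xi|>\nu\text{ and }\xi\eta>0,\\ \eta,&\text{otherwise.}\end{cases}
\]
\end{defn}
This map is locally Lipschitz. For continuous $\eta(t)$, the equation $\dot\xi=\gamma\Proj(\xi,\eta(t))$ leaves the interval $|\xi|\le\nu\sqrt{1+\epsilon}$ invariant. Directly from the definition,
\begin{equation}\label{eq:proj}
(\xi-\xi^\ast)\left(\Proj(\xi,\eta)-\eta\right)\le0\qquad\text{if }|\xi^\ast|\le\nu.
\end{equation}

\subsection{Stability}
Let $\opA_m$ generate a $C_0$ semigroup with $\|\mT(t)\|\le Me^{-\beta t}$, where $M\ge1$ and $\beta>0$.

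\begin{defn}\label{def:lyap}
A norm $N$ on $\Z$ is a {\em Lyapunov norm} with rate $q>0$ if $N(z)\le\|z\|$ for all $z$, the function $\frac12N^2$ has a Lipschitz continuous Fr\'echet gradient $G:\Z\to\Z$, and
\begin{equation}\label{eq:lyap}
2\langle G(z),\opA_mz\rangle\le-q\|z\|^2\qquad\forall\,z\in\dom(\opA_m).
\end{equation}
It is {\em coercive} if $N(z)\ge c\|z\|$ for some $c>0$. If $N(z)^2=\langle\opP z,z\rangle$ with $\opP$ self-adjoint, then $G=\opP$, and we call $\opP$ a {\em Lyapunov operator}.
\end{defn}
Up to scaling, the operators allowed in \cite{png21} are Lyapunov operators. The standard choice is
\begin{equation}\label{eq:P0}
\opP_0z=q_0\int_0^\infty\mT(t)^\ast\mT(t)z\,dt,\qquad q_0=2\beta/M^2,
\end{equation}
which satisfies $0\le\opP_0\le\opI$ and $2\langle\opP_0z,\opA_mz\rangle=-q_0\|z\|^2$. Every Lyapunov norm is $1$-Lipschitz, so $\|G(z)\|\le N(z)\le\|z\|$. Thus no additional gain can be hidden in the size of $G$.

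\begin{lem}\label{lem:diss}
Let $N$ be a Lyapunov norm with rate $q$, and let $z=\mT(\cdot)z_0+\mT\star g$ with $g$ continuous. Then, for $s\le t$,
\[
N(z(t))^2-N(z(s))^2\le\int_s^t\left(-q\|z\|^2+2\langle G(z),g\rangle\right).
\]
In particular, $N(\mT(t)z_0)$ is non-increasing and $q\int_0^\infty\|\mT(t)z_0\|^2dt\le N(z_0)^2$.
\end{lem}
\begin{pf}
If $z_0\in\dom(\opA_m)$ and $g$ is $C^1$, then $z$ is a classical solution \cite[Sec.~4.2]{paz83}, and the chain rule and \eqref{eq:lyap} give the inequality. In general, approximate $z_0$ in norm and $g$ uniformly on $[0,t]$ by such data. The solutions converge uniformly, and the inequality passes to the limit.
\end{pf}

\section{Problem Formulation}\label{sec:pf}
We consider the plant
\begin{equation}\label{eq:plant}
\dot w=\opA w+\opB u+F(w)\alpha(t),\qquad y=\opC w,\qquad w(0)=w_0\in\Z,
\end{equation}
with $\opB\in\lin(\R,\Z)$ and $\opC\in\lin(\Z,\R)$. The state $w$ is measured, and the reference $r$ for the output is bounded and continuous. The following assumption holds throughout.

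\begin{assm}\label{assm:plant}
(i) There is $\opK\in\lin(\Z,\R)$ such that $\opA_m=\opA-\opB\opK$ generates a $C_0$ semigroup with $\|\mT(t)\|\le Me^{-\beta t}$.
(ii) The known regressor $F:\Z\to\lin(\R^n,\Z)$ is locally Lipschitz and bounded on bounded sets.
(iii) The unknown parameter $\alpha$ is $C^1$, with $|\alpha_i(t)|\le\nu$ and $|\dot\alpha(t)|\le d$ for all $i$ and $t$.
\end{assm}
The setting of \cite{png21} corresponds to $F(w)\alpha=\alpha f(w)$ and $d=0$.

\section{Control Design}\label{sec:design}
\subsection{Control Signal}
We use the dyadic controller of \cite{par18,png21}. Given a finite dimensional single-input single-output filter $(H_A,H_B,H_C)$ with $H_A$ Hurwitz, let
\begin{equation}\label{eq:control}
u=-\opK w-H_Cp,\qquad \dot p=H_Ap+H_B\sigma,\qquad \sigma=r-\opC\hat w_p,\qquad p(0)=p_0.
\end{equation}
The DC gain of the filter is normally tuned for tracking; our estimates hold for any tuning.

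\subsection{Observer Design}
The particular and homogeneous halves of the observer are
\begin{equation}\label{eq:observer}
\dot{\hat w}_p=\opA_m\hat w_p+F(w)\hat\alpha,\qquad \dot{\hat w}_h=\opA_m\hat w_h-\opB H_Cp,
\end{equation}
with $\hat w_p(0)=0$ and $\hat w_h(0)=w_0$. Put $\tilde w=\hat w_p+\hat w_h-w$, $\tilde y=\opC\tilde w$ and $\tilde\alpha=\hat\alpha-\alpha$. Then
\begin{equation}\label{eq:error}
\tilde w=\mT\star\left(F(w)\tilde\alpha\right).
\end{equation}
Given a Lyapunov norm $N$ and a gain $\gamma>0$, the adaptive law is
\begin{equation}\label{eq:law}
\dot{\hat\alpha}_i=\gamma\,\Proj\left(\hat\alpha_i,-\langle G(\tilde w),F(w)e_i\rangle\right),\qquad|\hat\alpha_i(0)|\le\nu\sqrt{1+\epsilon},
\end{equation}
where $e_1,\dots,e_n$ is the standard basis of $\R^n$. For $G=\opP$, this is the law of \cite{png21}. We will use the constants
\[
\Delta=2\nu\sqrt{n(1+\epsilon)},\qquad \kappa=\left(\Delta^2+2\Delta d/q\right)^{1/2}.
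\]
The projection ensures that $|\tilde\alpha(t)|\le\Delta$.

\subsection{Well-Posedness}
\begin{lem}\label{lem:wp}
The closed loop \eqref{eq:plant}--\eqref{eq:law} has a unique maximal mild solution on an interval $[0,T_{\max})$. If $w$ is bounded on this interval, then $T_{\max}=\infty$ and all closed-loop signals are bounded.
\end{lem}
\begin{pf}
The equation for $(w,\hat w_p,\hat w_h,p,\hat\alpha)$ is semilinear, with a nonlinearity that is continuous in time and locally Lipschitz in the state, uniformly in time. The usual contraction argument \cite[Sec.~6.1]{paz83} gives local existence and uniqueness. If $w$ is bounded, then so are $F(w)\hat\alpha$, $\hat w_p$, $p$ and $\hat w_h$, in that order. The nonlinearity is then bounded along the solution. If $T_{\max}$ were finite, the variation of constants formula would give a limit at $T_{\max}$, and the solution could be continued.
\end{pf}

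\section{Observer Error Regulation}\label{sec:obs}
We first record the familiar energy estimate of adaptive control, in the form needed here.

\begin{lem}\label{lem:energy}
For $0\le s\le t<T_{\max}$,
\begin{equation}\label{eq:energy}
N(\tilde w(t))\le\frac{\kappa}{\sqrt\gamma},\qquad \int_s^t\|\tilde w\|^2\le\frac{1}{q\gamma}\left(\kappa^2+2\Delta\int_s^t|\dot\alpha|\right).
\end{equation}
\end{lem}
\begin{pf}
Let $V=N(\tilde w)^2+|\tilde\alpha|^2/\gamma$. By \eqref{eq:proj}, we have $\tilde\alpha^\top\dot{\hat\alpha}/\gamma\le-\langle G(\tilde w),F(w)\tilde\alpha\rangle$. Lemma~\ref{lem:diss} therefore gives
\begin{equation}\label{eq:V}
V(t)-V(s)\le\int_s^t\left(-q\|\tilde w\|^2+\frac{2\Delta}{\gamma}|\dot\alpha|\right)\le-q\int_s^t\left(V-\frac{\kappa^2}{\gamma}\right).
\end{equation}
Initially $V(0)\le\kappa^2/\gamma$. If $V(t)>\kappa^2/\gamma$, then taking $s$ to be the last earlier time with $V(s)=\kappa^2/\gamma$ contradicts \eqref{eq:V}. Hence $V\le\kappa^2/\gamma$, which proves the first bound. The first inequality in \eqref{eq:V} then gives the second.
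\end{pf}

For the rest of this section, fix the linear part of the plant, $\opK$, the filter, the numbers $n,\nu,\epsilon,d$, and a regressor bound $\varphi>0$. Let $D$ be a bounded operator from $\Z$ to a normed space; the cases of interest are $D=\opI$ and $D=\opC$.

\begin{defn}\label{def:worst}
The {\em worst-case error} $E_N(\gamma;D)$ is the supremum of $\|D\tilde w\|_{\W,\tau}$ over all $F$ and $\alpha$ allowed by Assumption~\ref{assm:plant}, all $w_0$, $p_0$, $\hat\alpha(0)$ and $r$ as above, and all $\tau<T_{\max}$ such that $\|F(w(t))\|\le\varphi$ on $[0,\tau]$.

A pair $(h,x)\in(0,\infty)\times\Z$ is {\em admissible} if $\|x\|\le h$ and $N(x)\le\gamma^{-1/2}$. We set
\[
\Phi_N(\gamma;D)=\sup\left\{\|D\mT(h)x\| :~(h,x)\text{ admissible}\right\}.
\]
We omit $D$ when $D=\opI$, and write $E_{\opP}$ when $N$ comes from a Lyapunov operator $\opP$.
\end{defn}
For a given plant, the hypothesis $\|w\|_{\W,\tau}<\rho_w$ of \cite{png21} supplies such a bound $\varphi$.

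\begin{thm}\label{thm:main}
For every Lyapunov norm $N$ with rate $q$, and every $\gamma>0$,
\[
c_-\Phi_N(\gamma)\le E_N(\gamma)\le c_+\Phi_N(\gamma),
\]
where $c_-=\frac56\nu\min\{1,\varphi/M\}$ and $c_+=2\max\{2M\varphi\Delta,\kappa\}$. Moreover, $E_N(\gamma;D)\ge c_-\Phi_N(\gamma;D)$ for every $D$.
\end{thm}
\begin{pf}
{\em Upper bound.} Take a trajectory as in Definition~\ref{def:worst}, and put $b=\varphi\Delta$. By \eqref{eq:error},
\begin{equation}\label{eq:step}
\|\tilde w(t)-\mT(h)\tilde w(t-h)\|\le Mbh,\qquad0\le h\le t\le\tau.
\end{equation}
Let $E=\|\tilde w\|_{\W,\tau}$ be attained at $t_\ast$; we may assume $E>0$. Set $h=E/(2Mb)$. Since $\tilde w(0)=0$, \eqref{eq:step} gives $E\le Mbt_\ast$, so $h\le t_\ast$. By \eqref{eq:step} and Lemma~\ref{lem:energy}, the vector $z=\tilde w(t_\ast-h)$ satisfies
\[
\|\mT(h)z\|\ge E/2,\qquad\|z\|\le E=2Mbh,\qquad N(z)\le\kappa\gamma^{-1/2}.
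\]
Hence $(h,2z/c_+)$ is admissible, and $\Phi_N(\gamma)\ge E/c_+$.

{\em Lower bound.} Let $(h,x)$ be admissible and put $\chi=\min\{1,\varphi/M\}$. Choose
\[
F(z)v=v_1z,\qquad\alpha=0,\qquad w_0=\chi x/h,\qquad p_0=0,\qquad\hat\alpha(0)=\nu e_1.
\]
Let $w(t)=\mT(t)w_0$, and let $(\zeta,\hat\alpha_1)$ solve
\begin{equation}\label{eq:zeta}
\dot\zeta=\hat\alpha_1,\qquad\dot{\hat\alpha}_1=\gamma\,\Proj\left(\hat\alpha_1,-\zeta N(w)^2\right),\qquad\zeta(0)=0,\quad\hat\alpha_1(0)=\nu.
\end{equation}
This solution is global, and $|\zeta(t)|\le\Delta t$. Take the reference $r=\zeta\,\opC w$, which is continuous and satisfies $|r(t)|\le\Delta M\|\opC\|te^{-\beta t}$.

We claim that the closed-loop solution is given by this $w$, together with
\[
p=0,\qquad\hat w_h=w,\qquad\hat w_p=\tilde w=\zeta w,\qquad\hat\alpha=\hat\alpha_1e_1.
\]
Indeed, $\sigma=0$ and $\mT\star(\hat\alpha_1w)=\zeta w$, so \eqref{eq:plant}--\eqref{eq:observer} hold. Differentiating $\frac12N(\zeta w)^2=\frac12\zeta^2N(w)^2$ with respect to $\zeta$ gives $\langle G(\zeta w),w\rangle=\zeta N(w)^2$, so \eqref{eq:law} reduces to \eqref{eq:zeta}. Also, $\|F(w(t))\|=\|w(t)\|\le M\chi\le\varphi$.

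By Lemma~\ref{lem:diss}, $\gamma N(w(t))^2\le\gamma N(w_0)^2\le h^{-2}$. Consider \eqref{eq:zeta} without the projection, that is, $\ddot\zeta=-\gamma N(w)^2\zeta$. On any initial subinterval of $[0,h]$ on which $\dot\zeta\ge0$, we have $\zeta\ge0$, hence $\dot\zeta\le\nu$ and $\zeta\le\nu t$, and hence
\[
\dot\zeta(t)\ge\nu\left(1-\frac{t^2}{2h^2}\right)\ge\frac\nu2.
\]
By continuity, these bounds hold on all of $[0,h]$. Since $|\dot\zeta|\le\nu$, the projection is inactive, and this is the solution of \eqref{eq:zeta} on $[0,h]$. Integration gives $\zeta(h)\ge5\nu h/6$. Therefore $\|D\tilde w(h)\|\ge c_-\|D\mT(h)x\|$.
\end{pf}

\begin{remark}
The lower bound uses one linear plant with a constant parameter. The initial state and the reference depend on $\gamma$ and $N$, but stay in fixed bounded sets. All our lower bounds are worst-case statements in this sense.
\end{remark}

To bound $\Phi_N$ from above, it suffices that $N$ control the state after a short delay.

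\begin{lem}\label{lem:delay}
If $h_0>0$ and $\|\mT(h_0)z\|\le\Lambda N(z)$ for all $z$, then $\Phi_N(\gamma)\le\max\{Mh_0,\Lambda\gamma^{-1/2}\}$.
\end{lem}
\begin{pf}
Let $(h,x)$ be admissible. If $h\le h_0$, then $\|\mT(h)x\|\le Mh_0$. Otherwise, Lemma~\ref{lem:diss} gives $\|\mT(h)x\|\le\Lambda N(\mT(h-h_0)x)\le\Lambda N(x)$.
\end{pf}

\subsection{Case 1: a given Lyapunov norm}
We begin with the necessary and sufficient form of \cite[Theorem~2]{png21}.

\begin{thm}\label{thm:iff}
Let the Lyapunov norm $N$ be independent of $\gamma$. If $\|Dz\|\le cN(z)$ for some $c$ and all $z$, then $E_N(\gamma;D)\le c\kappa\gamma^{-1/2}$. If there is no such $c$, then $\gamma^{1/2}E_N(\gamma;D)\to\infty$ as $\gamma\to\infty$.

In particular, $E_{\opP}(\gamma)=O(\gamma^{-1/2})$ if and only if $\opP$ is coercive, and $E_{\opP}(\gamma;\opC)=O(\gamma^{-1/2})$ if and only if $\opC=\mathcal{E}\opP^{1/2}$ for some $\mathcal{E}\in\lin(\Z,\R)$.
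\end{thm}
\begin{pf}
The first claim follows from Lemma~\ref{lem:energy}. If no $c$ exists, then for every $R>0$ there is $z$ with $N(z)\le1$ and $\|Dz\|>R$. By strong continuity, $\|D\mT(h)z\|>R$ for some $h>0$. The pair $(h,\gamma^{-1/2}z)$ is admissible for all large $\gamma$, and then $\gamma^{1/2}E_N(\gamma;D)\ge c_-R$. Finally, $|\opC z|\le c\|\opP^{1/2}z\|$ holds for some $c$ exactly when $\opP^{1/2}z\mapsto\opC z$ extends to a bounded functional.
\end{pf}

The next example will serve for both of our sharpness results.

\begin{exmp}\label{ex}{\rm
Fix $0<a<1$. Let $\Z=\lin_2((0,\pi),\omega\,d\xi)$, where $\omega(\xi)=\xi^{-a}(\pi-\xi)^a$. Multiplication by $\sqrt\omega$ identifies this space with the unweighted one. The even $2\pi$-periodic extension of $\omega$ is a Muckenhoupt $A_2$ weight, since its singularities are powers with exponents in $(-1,1)$. For such weights, the Fourier partial sum operators are uniformly bounded on the weighted $\lin_2$ space \cite{hmw73}. Hence the functions $\phi_k=\cos k\xi/\|\cos k\xi\|$, $k\ge0$, form a Schauder basis of $\Z$. Let $S_k$ be the basis projection onto ${\rm span}\{\phi_0,\dots,\phi_k\}$, and let $M=\sup_k\|S_k\|$. The coordinate functionals satisfy $\|\phi_k^\ast\|\le2M$.

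With $\lambda_k=81^k$, set $\mT(0)=\opI$ and
\begin{equation}\label{eq:ex}
\mT(t)=\sum_{k\ge0}\left(e^{-\lambda_kt}-e^{-\lambda_{k+1}t}\right)S_k,\qquad t>0.
\end{equation}
Then $\|\mT(t)\|\le Me^{-t}$ and $\mT(t)\phi_k=e^{-\lambda_kt}\phi_k$. By density, $\mT$ is a $C_0$ semigroup, and its generator satisfies $\opA_m\phi_k=-\lambda_k\phi_k$. We take $\opA=\opA_m$, $\opK=0$, $\opB u=u\phi_0$ and $\opC=\sum_k(k+1)^{-2}\phi_k^\ast$.}
\end{exmp}

\begin{thm}\label{thm:third}
Let $N$ be a Lyapunov norm with rate $q$.
\begin{enumerate}
\item[(i)] For all $\gamma>0$, $E_N(\gamma)\le c_+M(q\gamma)^{-1/3}$.
\item[(ii)] If $w$ is bounded and $\int_0^\infty|\dot\alpha|<\infty$, then $\|\tilde w(t)\|\to0$ and $\tilde y(t)\to0$ as $t\to\infty$.
\item[(iii)] In Example~\ref{ex}, let $\opP$ be a fixed Lyapunov operator with $2\langle\opP z,\opA_mz\rangle=-\langle\opQ z,z\rangle$ on $\dom(\opA_m)$ for a bounded $\opQ$; for instance, $\opP=\opP_0$. There is $c>0$ such that, for all large $\gamma$,
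\[
E_{\opP}(\gamma)\ge c\,\gamma^{-1/3},\qquad E_{\opP}(\gamma;\opC)\ge c\,\gamma^{-1/3}(\log\gamma)^{-2}.
\]
\end{enumerate}
\end{thm}
\begin{pf}
(i) For $s\le h_0$, we have $\|\mT(h_0)z\|\le M\|\mT(s)z\|$. Squaring, averaging over $s\in[0,h_0]$ and using Lemma~\ref{lem:diss} gives $\|\mT(h_0)z\|\le M(qh_0)^{-1/2}N(z)$. Apply Lemma~\ref{lem:delay} with $h_0=(q\gamma)^{-1/3}$, and then Theorem~\ref{thm:main}.

(ii) We use the standard Datko--Barb\u{a}lat argument. The solution is global by Lemma~\ref{lem:wp}, and \eqref{eq:step} holds for all times with some finite $b$. Thus $\|\tilde w(t)\|\le M\|\tilde w(s)\|+Mbh$ for $s\in[t-h,t]$, and so
\[
\|\tilde w(t)\|\le M\left(\frac1h\int_{t-h}^t\|\tilde w\|^2\right)^{1/2}+Mbh.
\]
By Lemma~\ref{lem:energy}, $\tilde w$ is square integrable on $[0,\infty)$. Let $t\to\infty$, and then $h\to0$.

(iii) The Lyapunov equation gives $N(\phi_k)^2\le\|\opQ\|/(2\lambda_k)$. Let $k$ be the least index with $\lambda_k^3\ge\|\opQ\|\gamma$. For large $\gamma$, we have $\lambda_k\le81(\|\opQ\|\gamma)^{1/3}$ and $k=O(\log\gamma)$. The pair $h=1/\lambda_k$, $x=h\phi_k$ is admissible, and
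\[
\|\mT(h)x\|=\frac{1}{e\lambda_k},\qquad|\opC\mT(h)x|=\frac{1}{e\lambda_k(k+1)^2}.
\]
Both claims follow from Theorem~\ref{thm:main}.
\end{pf}

\subsection{Case 2: the best Lyapunov operator}
The Lyapunov inequality has other solutions than those in Theorem~\ref{thm:third}(iii). We now construct solutions that control the delayed state with only a logarithmic loss. The maps $J$ and $W$ below are those of the transference method \cite{haa11,haa13}, and the passage to a quotient follows the idea of \cite{pau84}. Put
\[
\ell(h)=1+\log\left(1+\frac{1}{\beta h}\right).
\]

\begin{lem}\label{lem:R}
For every $h>0$, there is a self-adjoint $\opR_h$ with $0\le\opR_h\le\opI$ such that
\[
\langle\opR_hz,\opA_mz\rangle\le0\quad\forall\,z\in\dom(\opA_m),\qquad\|\mT(h)z\|\le M^2\ell(h)\langle\opR_hz,z\rangle^{1/2}\quad\forall\,z\in\Z.
\]
\end{lem}
\begin{pf}
Let $\psi_k=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-\xi)^{-1/2}$. Then $\sum_{j=0}^k\psi_j\psi_{k-j}=1$ for all $k$. Since $\psi_{k+1}/\psi_k=(2k+1)/(2k+2)$, induction gives $\psi_k^2\le1/(2k+1)$. Define $\psi(s)=h^{-1/2}\psi_k$ for $kh\le s<(k+1)h$. The convolution $\psi\star\psi$ is the sum, over $k\ge0$, of the hat functions of height one supported on $[kh,(k+2)h]$. Therefore
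\begin{equation}\label{eq:conv}
(\psi\star\psi)(t)=1\qquad\text{for }t\ge h.
\end{equation}
Moreover,
\begin{equation}\label{eq:psi}
\int_0^\infty\psi(s)^2e^{-2\beta s}ds\le1+\sum_{k\ge1}\frac{e^{-\beta hk}}{k}=1-\log\left(1-e^{-\beta h}\right)\le\ell(h).
\end{equation}

On $\mathbb{Y}=\lin_2(\R,\Z)$, let $U(t)$ be the unitary shift $(U(t)g)(s)=g(s+t)$. Define $J:\Z\to\mathbb{Y}$ and $W:\mathbb{Y}\to\Z$ by
\[
(Jz)(s)=\begin{cases}\psi(s)\mT(s)z,&s\ge0,\\0,&s<0,\end{cases}\qquad Wg=\int_0^\infty\psi(s)\mT(s)g(h-s)\,ds.
\]
By \eqref{eq:psi} and the Cauchy--Schwarz inequality, both have norm at most $M\ell(h)^{1/2}$. For $t\ge0$, \eqref{eq:conv} gives
\begin{equation}\label{eq:factor}
WU(t)Jz=(\psi\star\psi)(h+t)\,\mT(h+t)z=\mT(h+t)z.
\end{equation}
Let $\mathbb{Y}_0$ be the closed span of the vectors
\[
v(t,z)=U(t)Jz-J\mT(t)z,\qquad t\ge0,~z\in\Z.
\]
Let $\Pi$ be the orthogonal projection onto $\mathbb{Y}_0^\perp$, and set $\opR_h=J^\ast\Pi J/(M^2\ell(h))$. Then $0\le\opR_h\le\opI$.

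For $s\ge0$, we have $U(s)v(t,z)=v(s+t,z)-v(s,\mT(t)z)$, so $U(s)\mathbb{Y}_0\subseteq\mathbb{Y}_0$. Consequently,
\[
\|\Pi J\mT(t)z\|={\rm dist}(U(t)Jz,\mathbb{Y}_0)\le{\rm dist}(U(t)Jz,U(t)\mathbb{Y}_0)=\|\Pi Jz\|.
\]
Squaring and differentiating at $t=0$ proves the first inequality of the lemma. By \eqref{eq:factor}, $W$ vanishes on $\mathbb{Y}_0$. Hence $\mT(h)z=WJz=W\Pi Jz$, which proves the second.
\end{pf}

\begin{thm}\label{thm:log}
\begin{enumerate}
\item[(i)] For every $\gamma>0$, the operator $\opP_\gamma=\frac12(\opP_0+\opR_{1/\sqrt\gamma})$ is a Lyapunov operator with rate $\beta/M^2$, and
\[
E_{\opP_\gamma}(\gamma)\le\sqrt2\,c_+M^2\,\frac{1+\log(1+\sqrt\gamma/\beta)}{\sqrt\gamma}.
\]
\item[(ii)] There is a Lyapunov operator $\opP_\ast$, independent of $\gamma$, with $E_{\opP_\ast}(\gamma)=O(\gamma^{-1/2}\log\gamma\,\log\log\gamma)$.
\item[(iii)] In Example~\ref{ex} with parameter $a\in(0,1)$, there are $c,\gamma_0>0$ such that
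\[
E_{\opP}(\gamma)\ge c\,\gamma^{-1/2}(\log\gamma)^a
\]
for all $\gamma\ge\gamma_0$ and all Lyapunov operators $\opP$, whatever their rate. In particular, none of these operators is coercive.
\end{enumerate}
\end{thm}
\begin{pf}
(i) By \eqref{eq:P0} and Lemma~\ref{lem:R}, $\opP_\gamma$ is a Lyapunov operator with rate $q_0/2$. Lemma~\ref{lem:delay} applies with $h_0=\gamma^{-1/2}$ and $\Lambda=\sqrt2M^2\ell(h_0)\ge M$. Now use Theorem~\ref{thm:main}.

(ii) Let $h_k=\exp(-2^k)$ and
\[
\opP_\ast=\frac12\opP_0+\frac12\sum_{k\ge1}\frac{\opR_{h_k}}{k(k+1)}.
\]
This is again a Lyapunov operator with rate $q_0/2$. Let $k$ be the least index with $h_k\le\gamma^{-1/2}$. For large $\gamma$, we have $2^k\le\log\gamma$. Lemma~\ref{lem:delay} applies with delay $h_k$ and
\[
\Lambda=\sqrt{2k(k+1)}\,M^2\ell(h_k)=O(\log\gamma\,\log\log\gamma).
\]

(iii) We first show that the eigenvectors are nearly orthogonal with respect to every $\opP$. Let $g_{jk}=\langle\opP\phi_j,\phi_k\rangle$. By \eqref{eq:lyap}, the matrix with entries $(\lambda_j+\lambda_k)g_{jk}$ is positive semidefinite. Hence
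\[
|g_{jk}|\le\frac{2\sqrt{\lambda_j\lambda_k}}{\lambda_j+\lambda_k}\sqrt{g_{jj}g_{kk}}\le2\cdot9^{-|j-k|}\sqrt{g_{jj}g_{kk}}.
\]
For each $k$, we have $\sum_{j\ne k}2\cdot9^{-|j-k|}\le\frac12$. It follows that, for all finite real sequences $(b_k)$,
\begin{equation}\label{eq:uncond}
\frac12\sum_kb_k^2g_{kk}\le N\Big(\sum_kb_k\phi_k\Big)^2\le\frac32\sum_kb_k^2g_{kk}.
\end{equation}

Next, for an integer $m\ge1$, let
\[
x_\pm(\xi)=1+2\sum_{k=1}^m(\pm1)^k\cos k\xi.
\]
By \eqref{eq:uncond}, $N(x_+)\le\sqrt3N(x_-)\le\sqrt3\|x_-\|$. On $(0,1/m)$ we have $x_+\ge m$ and $\omega\ge m^a$, so $\|x_+\|^2\ge m^{1+a}$. The function $x_+$ is the Dirichlet kernel, so $|x_+(\eta)|\le\min\{3m,\pi/\eta\}$. As $x_-(\xi)=x_+(\pi-\xi)$,
\[
\|x_-\|^2\le\int_0^\pi\min\{3m,\pi/\eta\}^2\,\eta^a(\pi-\eta)^{-a}d\eta=O(m^{1-a}).
\]
Thus the unit vector $z_m=x_+/\|x_+\|$ satisfies $N(z_m)\le C_am^{-a}$, where $C_a$ depends only on $a$.

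Finally, let $h=1/(4M\lambda_m)$. By \eqref{eq:ex},
\[
z_m-\mT(h)z_m=\left(1-e^{-\lambda_mh}\right)z_m-\sum_{k<m}\left(e^{-\lambda_kh}-e^{-\lambda_{k+1}h}\right)S_kz_m.
\]
The norm of this vector is at most $(1+M)\lambda_mh\le\frac12$, so $\|\mT(h)z_m\|\ge\frac12$. Choose
\[
m=\lfloor(\log\gamma)/10\rfloor,\qquad x=C_a^{-1}m^a\gamma^{-1/2}z_m.
\]
Then $N(x)\le\gamma^{-1/2}$. Since $\lambda_m\le\gamma^{0.44}$, we also have $\|x\|\le h$ once $\gamma$ exceeds a threshold that depends only on $a$. Theorem~\ref{thm:main} now gives $E_{\opP}(\gamma)\ge c_-m^a\gamma^{-1/2}/(2C_a)$.
\end{pf}

Thus $1$ is the smallest power of $\log\gamma$ that Lyapunov operators can guarantee for every plant. The bound $M$ in Example~\ref{ex} depends on $a$, and we do not claim that a single plant requires the full factor $\log\gamma$.

\subsection{Case 3: a non-quadratic Lyapunov norm}
The logarithm can be removed by allowing $G$ to be nonlinear. We use the integral functional of the Datko--Pazy theorem \cite{paz72}, with an exponent that grows with the gain. For $\theta\ge2$, let
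\[
K_\theta(z)=\frac1M\left(\beta\int_0^\infty\|\mT(t)z\|^\theta dt\right)^{1/\theta},\qquad N_\theta(z)^2=\frac12\langle\opP_0z,z\rangle+\frac12K_\theta(z)^2.
\]
The map to be used in \eqref{eq:law} is then given by $G(0)=0$ and
\begin{equation}\label{eq:G}
G(z)=\frac12\opP_0z+\frac{\beta K_\theta(z)^{2-\theta}}{2M^\theta}\int_0^\infty\|\mT(t)z\|^{\theta-2}\,\mT(t)^\ast\mT(t)z\,dt.
\end{equation}

\begin{thm}\label{thm:nonquad}
Each $N_\theta$ is a Lyapunov norm with rate $\beta/M^2$. For $\gamma>0$ and $\theta=\max\{2,\log(\sqrt\gamma/\beta)\}$,
\[
E_{N_\theta}(\gamma)\le\sqrt2\,e\,c_+M^2\gamma^{-1/2}.
\]
Conversely, for all large $\gamma$, every Lyapunov norm $N$ satisfies $E_N(\gamma)\ge\frac12c_-\gamma^{-1/2}$.
\end{thm}
\begin{pf}
The function $K_\theta$ is a norm, $K_\theta(z)\le\theta^{-1/\theta}\|z\|\le\|z\|$, and $K_\theta(\mT(t)z)$ is non-increasing in $t$. On $\lin_\theta([0,\infty),\Z)$, half the squared norm is Fr\'echet differentiable. Its derivative is the duality map
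\[
j(g)=\|g\|_{\lin_\theta}^{2-\theta}\,\|g(\cdot)\|^{\theta-2}g(\cdot),\qquad j(0)=0.
\]
For $z,z'\in\Z$, the mean value inequality gives
\[
\left\|\,\|z\|^{\theta-2}z-\|z'\|^{\theta-2}z'\right\|\le(\theta-1)(\|z\|+\|z'\|)^{\theta-2}\|z-z'\|.
\]
By H\"older's inequality, $j$ is therefore Lipschitz from the unit sphere into $\lin_{\theta/(\theta-1)}$. Since $j$ is homogeneous of degree one, it is Lipschitz everywhere. Composing with the bounded linear map $z\mapsto M^{-1}\beta^{1/\theta}\mT(\cdot)z$ shows that $\frac12N_\theta^2$ has the Lipschitz gradient \eqref{eq:G}. Inequality \eqref{eq:lyap} holds with $q=q_0/2$, by \eqref{eq:P0} and the monotonicity of $K_\theta$ along orbits.

Averaging $\|\mT(h_0)z\|^\theta\le M^\theta\|\mT(s)z\|^\theta$ over $s\in[0,h_0]$ gives
\[
\|\mT(h_0)z\|\le M^2(\beta h_0)^{-1/\theta}K_\theta(z)\le\sqrt2M^2(\beta h_0)^{-1/\theta}N_\theta(z).
\]
For $h_0=\gamma^{-1/2}$, our choice of $\theta$ ensures $(\beta h_0)^{-1/\theta}\le e$. The upper bound follows from Lemma~\ref{lem:delay} and Theorem~\ref{thm:main}.

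For the converse, fix a unit vector $z$ and $h>0$ with $\|\mT(h)z\|\ge\frac12$. If $\gamma\ge h^{-2}$, then $(h,\gamma^{-1/2}z)$ is admissible for every $N$, and Theorem~\ref{thm:main} applies.
\end{pf}

\begin{remark}
The map \eqref{eq:G} satisfies $\|G(z)\|\le\|z\|$ for every $\gamma$, although its Lipschitz constant may grow with $\theta$. Its integral must be evaluated online, whereas $\opP_\gamma$ and $\opP_\ast$ are determined offline.
\end{remark}

\section{Performance and Stability}\label{sec:perf}
\subsection{Stability}
In this section, the plant and its data are fixed, and $N$ is any Lyapunov norm with rate $q$. Let $H(t)=H_Ce^{H_At}H_B$, and choose $M_H,\mu>0$ with $|H(t)|\le M_He^{-\mu t}$. Define
\[
\opH z=\mT\star\opB(H\star\opC z),\qquad w^0=\mT(\cdot)w_0-\mT\star\opB\left(H_Ce^{H_A(\cdot)}p_0+H\star r\right).
\]
The map $g\mapsto\mT\star g+\opH(\mT\star g)$ is convolution with a strongly continuous, exponentially decaying kernel $\Gamma$. Let $\|\Gamma\|_1=\int_0^\infty\|\Gamma(t)\|dt$. By \eqref{eq:observer} and \eqref{eq:error}, $\hat w_p=\mT\star(F(w)\alpha)+\tilde w$. Substituting this into \eqref{eq:control} and \eqref{eq:plant} gives
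\begin{equation}\label{eq:loop}
w=w^0+\Gamma\star(F(w)\alpha)+\opH\tilde w.
\end{equation}
The observation error thus reaches the plant only through a strictly proper filter, whose output is controlled by the local energy of its input.

\begin{lem}\label{lem:filter}
For $\tau<T_{\max}$, we have $\|H\star\tilde y\|_{\W,\tau}\le c_0\gamma^{-1/2}$ and $\|\opH\tilde w\|_{\W,\tau}\le c_1\gamma^{-1/2}$, where
\[
c_0=\frac{M_H\|\opC\|}{1-e^{-\mu}}\left(\frac{\kappa^2+2\Delta d}{q}\right)^{1/2},\qquad c_1=\frac{M\|\opB\|c_0}{\beta}.
\]
\end{lem}
\begin{pf}
By Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality, the integral of $\|\tilde w\|$ over an interval of length at most one is at most $((\kappa^2+2\Delta d)/(q\gamma))^{1/2}$. Split $\int_0^tH(s)\tilde y(t-s)\,ds$ at the integers, and use $|H(s)|\le M_He^{-\mu k}$ on $[k,k+1]$. Summing over $k$ proves the first bound. The second follows from $\int_0^\infty\|\mT(t)\|dt\le M/\beta$.
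\end{pf}

\begin{assm}[Small-gain condition]\label{assm:sg}
There are $\rho>0$ and $L,L_0\ge0$ such that
\[
\|F(0)v\|\le L_0,\qquad\|(F(z)-F(z'))v\|\le L\|z-z'\|
\]
whenever $v\in[-\nu,\nu]^n$ and $\|z\|,\|z'\|\le\rho$, and
\[
\epsilon_s:=\rho-\|w^0\|_{\W}-\|\Gamma\|_1(L\rho+L_0)>0.
\]
\end{assm}
In particular, $L\|\Gamma\|_1<1$. The small-gain condition in \cite{png21} is phrased with a growth bound on the nonlinearity. We use a Lipschitz bound because we will compare two trajectories.

\begin{lem}\label{lem:stab}
If Assumption~\ref{assm:sg} holds and $\gamma>(c_1/\epsilon_s)^2$, then $T_{\max}=\infty$ and $\|w\|_{\W}\le\rho$.
\end{lem}
\begin{pf}
We have $\|w_0\|\le\|w^0\|_{\W}<\rho$. At a first time with $\|w(t)\|=\rho$, equation \eqref{eq:loop} and Lemma~\ref{lem:filter} would give $\rho\le\rho-\epsilon_s+c_1\gamma^{-1/2}<\rho$. So no such time exists, and Lemma~\ref{lem:wp} applies.
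\end{pf}

Under these conditions, the upper bounds of Sec.~\ref{sec:obs} hold for all time, with any $\varphi\ge\sup_{\|z\|\le\rho}\|F(z)\|$.

\subsection{Impact on Model-Following}
As in \cite{png21}, the reference system is the closed loop with known parameters. Precisely, $(\wref,\uref)$ is obtained from \eqref{eq:plant}--\eqref{eq:observer} with $\hat\alpha$ replaced by $\alpha$, and with the same $w_0$, $p_0$ and $r$. Its observation error vanishes, so
\begin{equation}\label{eq:ref}
\wref=w^0+\Gamma\star(F(\wref)\alpha).
\end{equation}
Under Assumption~\ref{assm:sg}, the arguments of Lemmas~\ref{lem:wp} and \ref{lem:stab} show that $\wref$ is global and $\|\wref\|_{\W}\le\rho$.

\begin{thm}\label{thm:follow}
Let Assumption~\ref{assm:sg} hold, let $N$ be any Lyapunov norm, and let $\gamma>(c_1/\epsilon_s)^2$. Then
\begin{align*}
\|w-\wref\|_{\W}&\le\frac{c_1}{(1-L\|\Gamma\|_1)\sqrt\gamma},\\
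\|u-\uref\|_{\W}&\le\left(\|\opK\|+\frac{M_H\|\opC\|ML}{\mu\beta}\right)\|w-\wref\|_{\W}+\frac{c_0}{\sqrt\gamma}.
\end{align*}
If also $\int_0^\infty|\dot\alpha|<\infty$, then $w(t)-\wref(t)\to0$ and $u(t)-\uref(t)\to0$ as $t\to\infty$.
\end{thm}
\begin{pf}
Let $e_w=w-\wref$ and $g=(F(w)-F(\wref))\alpha$, so that $\|g(t)\|\le L\|e_w(t)\|$. From \eqref{eq:loop}, \eqref{eq:ref} and \eqref{eq:control},
\[
e_w=\Gamma\star g+\opH\tilde w,\qquad u-\uref=-\opK e_w+H\star\opC(\mT\star g)+H\star\tilde y.
\]
Taking suprema and using Lemma~\ref{lem:filter} gives both bounds.

If $\dot\alpha$ is integrable, then $\tilde w(t)\to0$ by Theorem~\ref{thm:third}(ii). The kernels are integrable, so $H\star\tilde y$ and $\opH\tilde w$ also tend to zero. Since $e_w$ is bounded, the first identity gives
\[
\limsup_{t\to\infty}\|e_w(t)\|\le L\|\Gamma\|_1\limsup_{t\to\infty}\|e_w(t)\|.
\]
Hence $e_w(t)\to0$, and the second identity gives $u(t)-\uref(t)\to0$.
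\end{pf}

\begin{remark}[Reference signal tracking]
We have $y-r=(\opC\hat w_h-\sigma)-\tilde y$. Under the hypotheses of Theorem~\ref{thm:third}(ii), it follows that $y-r\to0$ if and only if $\opC\hat w_h-\sigma\to0$. The almost asymptotic tracking obtained in \cite{png21} is therefore ordinary asymptotic tracking.
\end{remark}

\section{Conclusion}
We determined, up to constant factors, the worst-case peak observation error of the dyadic adaptive architecture over bounded regressors, in terms of the semigroup and the Lyapunov norm. Without coercivity, the standard design guarantees the order $\gamma^{-1/3}$, and in general no better. Optimizing the normalized Lyapunov operator gives $\gamma^{-1/2}\log\gamma$, with the best power of the logarithm valid for all plants. A non-quadratic law gives $\gamma^{-1/2}$. Under a Lipschitz small-gain condition and for large gains, the state and the control follow the reference system to within $O(\gamma^{-1/2})$ in all three cases. Unbounded control or output operators, and errors in the initialization of the observer, are not covered by our analysis.

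\end{document}
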